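# Path-Matching Constraints for the Split Delivery Vehicle Routing Problem with Time Windows: Hard to Separate, Polynomial to Enforce

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-matching constraints were introduced by Bianchessi and Irnich for a two-index model of the Split Delivery Vehicle Routing Problem with Time Windows (SDVRPTW). They remove solutions in which the paths entering a customer cannot be paired with the paths leaving it, and they have been separated heuristically. We ask whether all of them can be enforced in polynomial time. Deciding whether one is violated turns out to be strongly NP-complete, even if time windows are not binding and only one customer is visited more than once. Nevertheless, the answer is yes. We define path-conflict constraints, which together with the variable bounds imply all path-matching constraints. A most violated one can be found in strongly polynomial time, with one minimum cut per customer. A second, LP-based algorithm handles every inequality that follows from polynomially many infeasible paths and load levels in a path-based relaxation. In polynomial time, it either confirms that a point satisfies all of these inequalities or returns a valid cut, possibly from a larger class. This covers an extension of path-matching constraints from stars to forests with any number of branching customers.

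*Key words:* Vehicle routing problem, split delivery, time windows, valid inequalities, separation, computational complexity

## 1. Introduction

In split delivery routing, introduced by Dror and Trudeau (1989), several vehicles may share the demand of one customer. The arc flows of a solution then no longer determine its routes, because they do not say which arrival at a shared customer belongs to which departure. In the *Split Delivery Vehicle Routing Problem with Time Windows* (SDVRPTW), every possible pairing may violate a time window or the vehicle capacity.

Branch-and-price algorithms avoid this difficulty by working with routes (Desaulniers, 2010; Archetti *et al.*, 2011; Balster *et al.*, 2023). Munari and Savelsbergh (2022) give compact formulations without vehicle indices. Bianchessi and Irnich (2019) solve a relaxed two-index model by branch-and-cut and address the pairing through *path-matching constraints*. Each such constraint is defined by a star of paths at one customer, and its right-hand side involves a maximum matching between entering and leaving paths. Their separation routine grows a single star greedily at each customer. To our knowledge, neither the complexity of this separation problem nor an exact method for it has been studied.

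We ask whether the full strength of these constraints is available in polynomial time, and we obtain three results.

1. The separation problem for path-matching constraints is strongly NP-complete. This holds even for points that satisfy the linear relaxation of the model and all 2-path, connectivity, and infeasible-path constraints (Theorem 3.9).
2. Together with the variable bounds, a new class of *path-conflict constraints* implies all path-matching constraints. It can be separated exactly, in strongly polynomial time, at any point satisfying the degree equations and bounds (Theorem 3.7).
3. The inequalities that follow from at most $s$ infeasible paths and load levels, in the sense of Definition 4.1, can all be enforced in time polynomial in $s$ and the input size (Theorem 4.3). With $s=n^5$ for $n$ customers, they include constraints in which a forest replaces the star (Proposition 4.5).

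Several ingredients have precedents. Separating a larger class in order to enforce a smaller one is an established strategy; see Letchford (2000). Ascheuer *et al.* (2000, 2001) introduced infeasible-path constraints for the traveling salesman problem with time windows, and they separate them by enumerating the polynomially many candidate paths. Lemma 3.6 is the corresponding count for split deliveries. Enumeration does not suffice here, because a star combines an unbounded number of paths. Ropke *et al.* (2007) bundle infeasible paths into fork constraints when each customer is visited once.

Our second algorithm refines a relaxation iteratively, as do dynamic discretization discovery (Boland *et al.*, 2017) and column elimination (van Hoeve, 2022; see also Yamín *et al.*, 2026). It splits resource intervals at their midpoints, a rule also used by van Rossum *et al.* (2026). Yarkony *et al.* (2026) strengthen compact routing models by refinement and prove finite convergence. We need a polynomial number of rounds, which we obtain by a counting argument of the type used by Clarkson (1995). Deriving a cut from a failed decomposition follows Ralphs *et al.* (2003).

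Section 2 states the problem and the constraints. Section 3 treats stars, Section 4 treats the general case, and Section 5 concludes.

## 2. Problem Definition

Let $G=(V,A)$ be a digraph with customers $N=\{1,\dots,n\}$ and depot vertices $0$ and $n+1$. Customer $v$ has demand $d_v>0$ and time window $[e_v,l_v]$. Travel times $t$ and costs $c$ are nonnegative and satisfy the triangle inequality. There are $K$ vehicles of capacity $Q$, and all data are rational. The SDVRPTW asks for routes of minimum total cost that respect time windows and capacity and jointly meet every demand.

As usual, $e_v\ge e_0+t_{0v}$ and $l_v\le l_{n+1}-t_{v,n+1}$. Whether a path is time-window feasible therefore depends only on its sequence of customers. We write $A(N)$ for the set of *customer arcs*, those with both ends in $N$. Let $\alpha=1$ if $Q$ and all demands are integers, and $\alpha=0$ otherwise. Note that $d_v\ge\alpha$.

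Some optimal solution has the following properties (see Bianchessi and Irnich, 2019, Section 2, and the references there).

**Property 1.** Every customer arc is traversed at most once, and no two opposite customer arcs are both traversed.

**Property 2.** No route visits a customer twice.

**Property 3.** Every visit delivers at least $\alpha$.

Let $x_a$ count the traversals of arc $a$ and $z_v$ the visits to customer $v$. An inequality is *valid* if it holds for all feasible solutions with Properties 1–3. A *flow point* is a vector $(x,z)$ with

$$x(\Gamma^-(v))=x(\Gamma^+(v))=z_v\ge1\quad(v\in N),\qquad x\ge0,\qquad x_a\le1\quad(a\in A(N)),\tag{1}$$

where $\Gamma^-$ and $\Gamma^+$ denote entering and leaving arcs.

The linear relaxation of the model of Bianchessi and Irnich adds the bounds $z_v\ge\lceil d_v/Q\rceil$, the equation $x(\Gamma^+(0))=K$ with an idle arc $(0,n+1)$, and the capacity cuts $x(\Gamma^+(S))\ge\lceil d(S)/Q\rceil$ for $S\subseteq N$. It also has time variables $T_{uv}\in[e_ux_{uv},\,l_ux_{uv}]$ on the customer arcs, subject to

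$$e_vx_{0v}+\sum_{u\in N}(T_{uv}+t_{uv}x_{uv})\le\sum_{u\in N}T_{vu}+l_vx_{v,n+1}\qquad(v\in N).$$

Their algorithm further uses the inequalities $x_{uv}+x_{vu}\le1$, the connectivity cuts $x(\Gamma^+(S))\ge z_u$ for $u\in S$, and the 2-path cuts $x(\Gamma^+(S))\ge2$ for sets $S$ that one vehicle cannot serve.

To state their two path-based classes, let $A_N(P)$ be the customer arcs and $V^{int}(P)$ the internal vertices of a path $P$. Define the *value* of $P$ as

$$\operatorname{val}(P)=1-\sum_{a\in A_N(P)}(1-x_a)-\sum_{v\in V^{int}(P)}(z_v-1).\tag{2}$$

At a flow point, every subtracted term is nonnegative, so $\operatorname{val}(P)\le1$. We call $P$ *positive* if $\operatorname{val}(P)>0$.

The *infeasible-path constraints* are $\operatorname{val}(P)\le0$. Here $P$ has at least three arcs, and only its two ends may coincide. Moreover, $P$ is closed, or it is time-window infeasible, or $d(V^{int}(P))$ plus $\alpha$ for each customer end exceeds $Q$.

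Now fix a customer $i$, the *center*. An *in-path* is an elementary path ending at $i$, and an *out-path* is one starting at $i$; both have at least one arc. For such a path, let $q(P)=d(V^{int}(P))+\alpha$ if its other end is a customer, and $q(P)=d(V^{int}(P))$ otherwise. An in-path $P$ and an out-path $R$ *conflict* if their concatenation repeats a customer, or is time-window infeasible, or if

$$q(P)+\alpha+q(R)>Q.$$

Otherwise they are *compatible*.

A *stretched star* consists of $p$ in-paths $P_j$ and $p$ out-paths $R_j$ such that:

(i) no customer is an internal vertex of two of the $2p$ paths;

(ii) in each concatenation of an in-path and an out-path, only the two ends may coincide;

(iii) no two paths contain the same customer arc at $i$;

(iv) the paths $(0,i)$ and $(i,n+1)$, which may be repeated, do not both occur, and one that occurs is compatible with all paths on the opposite side.

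Condition (iii) is implicit in the original definition. Without it, both $(v,i)$ and $(u,v,i)$ could be chosen, and one vehicle would be counted twice.

Let $n_M$ be the size of a maximum matching of compatible pairs. For a stretched star with $n_M<p$, the *path-matching constraint* is

$$\sum_{j=1}^p\operatorname{val}(P_j)+\sum_{j=1}^p\operatorname{val}(R_j)\le z_i+n_M.\tag{3}$$

Expanding (2) gives the original form, with the constants adding up to the number of paths that contain a depot.

## 3. Separation of Constraints Defined on Stars

### 3.1. Preliminaries

**Definition 3.1.** An *in-leg* is an in-path other than $(0,i)$. The in-legs are arranged in a forest whose roots are the legs $(v,i)$.

- A leg $(v,\dots,i)$ with $v\in N$ has the single child $(0,v,\dots,i)$.
- The children of $(0,v,\dots,i)$ are the legs $(u,v,\dots,i)$ with $u\in N$.

*Out-legs* and their forest are defined symmetrically. An *antichain* is a set of legs in which none is a proper descendant of another.

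The leg $(0,v,\dots,i)$ takes this intermediate place because its value does not involve $x_{0v}$. Compared with $(v,\dots,i)$, it only asks in addition that $v$ be visited once. By (2), a root has value $x_{vi}$, and

$$\begin{aligned}\operatorname{val}(0,v,\dots,i)&=\operatorname{val}(v,\dots,i)-(z_v-1),\\ \operatorname{val}(u,v,\dots,i)&=\operatorname{val}(0,v,\dots,i)-(1-x_{uv}).\end{aligned}\tag{4}$$

**Lemma 3.2.** *At every flow point the following hold.*

*(a) The value of a child is at most that of its parent.*

*(b) If two legs conflict, then so do their descendants.*

*(c) The values of the positive children of a positive leg $P$ sum to at most $\operatorname{val}(P)$.*

*Proof.* Part (a) follows from (4). For (b), passing to a child keeps or extends the customer sequence. It does not decrease $q$, since $d_v\ge\alpha$.

For (c), let $P$ be an in-leg with $k$ positive children. The case $k\le1$ follows from (a). If $k\ge2$, then $P=(0,v,\dots,i)$, and its children enter $v$ by different arcs. By (4), their values sum to at most

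$$k(\operatorname{val}(P)-1)+z_v=\operatorname{val}(P)+(z_v-1)-(k-1)(1-\operatorname{val}(P)).$$

Since $v$ is internal to $P$, equation (2) gives $1-\operatorname{val}(P)\ge z_v-1\ge0$, and the claim follows. Out-legs are symmetric. □

### 3.2. Path-Conflict Constraints

We drop the requirement that the paths of a star be disjoint, and we allow different numbers of them on the two sides.

**Theorem 3.3.** *Let $I$ be an antichain of in-legs and $O$ an antichain of out-legs at $i$, either possibly empty. Suppose every $P\in I$ conflicts with every $R\in O$. Then the path-conflict constraint*

$$\sum_{P\in I}\operatorname{val}(P)+\sum_{R\in O}\operatorname{val}(R)\le z_i\tag{5}$$

*is valid.*

*Proof.* In a feasible solution with Properties 1–3, every value is an integer not exceeding 1. A leg has value 1 only if all its customer arcs are used and all its internal vertices are visited once. Its customers then appear consecutively on the unique route that uses its arc at $i$. This route delivers the entire demand of the internal vertices. Assign the leg to this route.

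If two in-legs are assigned to the same route, their customer sequences are both final segments of that route up to $i$. One leg is then a descendant of the other. Hence a route receives at most one leg of $I$, and likewise at most one leg of $O$.

Suppose a route receives both $P\in I$ and $R\in O$. The route is elementary and time-window feasible, and by Property 3 it carries at least $q(P)+\alpha+q(R)$. So $P$ and $R$ are compatible, a contradiction. Therefore at most $z_i$ legs of $I\cup O$ have value 1. □

**Proposition 3.4.** *Every path-matching constraint is the sum of a path-conflict constraint, whose legs belong to the star, and $n_M$ inequalities $\operatorname{val}(P)\le1$.*

*Proof.* By König's theorem, some set $C$ of $n_M$ paths of the star meets every compatible pair. A path $(0,i)$ or $(i,n+1)$ is compatible with all $p>n_M$ opposite paths, so it belongs to $C$. The paths outside $C$ are thus legs, and each in-leg among them conflicts with each out-leg. By (iii) they have different roots, so they form antichains $I$ and $O$. Adding $\operatorname{val}(P)\le1$ for $P\in C$ to (5) gives (3). □

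**Example 3.5.** Let the paths $(1,3,4,5)$ and $(2,3,4,5)$ be time-window infeasible. Take $i=4$, $I=\{(1,3,4),(2,3,4)\}$, and $O=\{(4,5)\}$. Constraint (5) reads

$$(x_{13}+x_{34}-z_3)+(x_{23}+x_{34}-z_3)+x_{45}\le z_4.$$

It is violated if $x_{13}=x_{23}=\frac12$, $x_{34}=x_{45}=z_3=1$, and $z_4=\frac32$. No stretched star contains both in-legs, since they share the internal vertex 3.

### 3.3. Exact Separation

Fix a flow point, and let $m$ be the number of customer arcs with positive flow.

**Lemma 3.6.** *Each center has at most $2mn$ positive in-legs and at most $2mn$ positive out-legs.*

*Proof.* A positive in-leg starting at the depot is the only child of a positive in-leg starting at a customer. It suffices to show that there are at most $mn$ of the latter. For each of them, record an arc $a$ of minimum flow on it and the number of arcs preceding $a$. Since $x_a>0$, there are at most $mn$ different records.

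Suppose two distinct legs $P$ and $P'$ have the same record. Both have equally many arcs before $a$, and both end on first reaching $i$. Following them away from $a$, in one of the two directions, we therefore reach a common internal vertex $v$ where they continue along different arcs $b$ and $b'$. These arcs both enter $v$ or both leave $v$, so $x_b+x_{b'}\le z_v$. Also $x_a\le x_{b'}$ by the choice of $a$ on $P'$. Keeping only three of the subtracted terms in (2), we get

$$\operatorname{val}(P)\le1-(1-x_a)-(1-x_b)-(z_v-1)=x_a+x_b-z_v\le0,$$

a contradiction. Out-legs are symmetric. □

**Theorem 3.7.** *At any flow point, a path-conflict constraint of maximum violation can be found in strongly polynomial time. The method solves one minimum cut problem with at most $4mn+2$ vertices for each customer.*

*Proof.* Fix the center $i$. By Lemmas 3.2(a) and 3.6, a depth-first search lists all positive legs in polynomial time. Give each of them the weight

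$$\omega(P)=\operatorname{val}(P)-\sum_{P'\text{ positive child of }P}\operatorname{val}(P').$$

These weights are nonnegative by Lemma 3.2(c). Let $D(P)$ consist of $P$ and its positive descendants. Telescoping gives

$$\operatorname{val}(P)=\omega(D(P)).\tag{6}$$

Let $H$ be the bipartite graph on the positive in-legs and out-legs whose edges are the compatible pairs. We claim that the largest left-hand side of (5) equals the maximum weight of a stable set in $H$.

Given $I$ and $O$, delete their nonpositive legs, which does not decrease the left-hand side. The sets $D(P)$ for $P\in I\cup O$ are disjoint, because $I$ and $O$ are antichains. Their union is stable by Lemma 3.2(b). By (6), its weight is the left-hand side.

Conversely, let $U$ be stable. Let $I$ and $O$ be the in-legs and out-legs of $U$ that have no proper ancestor in $U$. They define a constraint (5). The sets $D(P)$ for $P\in I\cup O$ cover $U$, so its left-hand side is at least $\omega(U)$. This proves the claim.

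To find a maximum-weight stable set, join a source to each in-leg and each out-leg to a sink, with capacities $\omega$. Direct the edges of $H$ from in-legs to out-legs, with infinite capacity. For a minimum cut, the in-legs on the source side and the out-legs on the sink side form the required set. □

The algorithm uses only two facts about conflicts: they can be tested in polynomial time, and they pass to descendants. Other route restrictions with these properties can be handled in the same way.

The coefficients of (5) are integers of polynomial encoding length, since there are $2^{O(n\log n)}$ legs. For polyhedra described by such inequalities, polynomial-time separation implies polynomial-time optimization (Grötschel *et al.*, 1988). With Proposition 3.4, this yields the following.

**Corollary 3.8.** *The linear program consisting of (1), all path-conflict constraints, and any explicitly listed further constraints can be solved in polynomial time. Its feasible points satisfy all path-matching constraints.*

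### 3.4. Hardness of the Original Class

The passage to a larger class cannot be avoided unless P = NP.

**Theorem 3.9.** *Deciding whether a flow point violates a path-matching constraint is strongly NP-complete. This remains true under all of the following restrictions together:*

*(a) no path is time-window infeasible;*

*(b) all coordinates are multiples of $\frac15$, and $z_v=1$ for all customers but one;*

*(c) the point satisfies the linear relaxation and all other inequalities listed in Section 2.*

*Proof.* Conditions (iii) and (iv) give $p\le n$, so the problem is in NP.

We reduce from restricted exact cover by 3-sets. An instance has a set $E$ of $3k$ elements and a family $\mathcal J$ of $3k$ triples, with each element in exactly three triples. Deciding whether $k$ of the triples partition $E$ is NP-complete (Gonzalez, 1985).

*Construction.* Let $Q=30k+1$ and $K=7k$. All costs are 1, all travel times are 0, and all time windows are $[0,1]$. The customers are:

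- a customer $i$ with demand 1;
- customers $u^J_1,u^J_2,u^J_3$ with demand 2, for each $J\in\mathcal J$;
- a customer $y_h$ with demand 4, for each $h\in E$;
- *large* customers $o_1,\dots,o_{5k}$ with demand $Q-6$.

Thus $\alpha=1$. The customers that are not large have total demand $Q$, and $d(N)=5kQ+1$.

For each triple $J=\{h_1,h_2,h_3\}$, put flow $\frac45$ on the three arcs of $(u^J_1,u^J_2,u^J_3,i)$ and flow $\frac15$ on the three arcs $(u^J_j,y_{h_j})$. Put flow 1 on all arcs $(y_h,i)$ and $(i,o_j)$. All other customer arcs have flow 0. Set

$$z_i=5k+\frac{7k-1}{5},\qquad z_v=1\quad(v\ne i).$$

At every customer $v$, the flow from other customers and the flow to other customers are each at most $z_v$. At $i$ they are $27k/5$ and $5k$. Complete (1) using the depot arcs. The total flow from customers to $n+1$ is then $z_i\le K$, and the idle arc takes the remainder. Restrictions (a) and (b) hold, and all numbers are polynomially bounded.

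*The other inequalities.* The bounds on $z$ hold, and the time constraints hold with $T=0$. The support is acyclic, so $x_{uv}+x_{vu}\le1$. For the same reason, $x$ decomposes into elementary $0$–$(n+1)$ paths, which gives the connectivity cuts.

For a capacity cut with $i\in S$, connectivity gives $x(\Gamma^+(S))\ge z_i\ge5k+1=\lceil d(N)/Q\rceil$. Now let $i\notin S$. Each large customer in $S$ sends one unit to $n+1$. The other customers of $S$, if there are any, have total demand at most $Q$ and send at least one further unit out of $S$. So all capacity cuts hold. By (a), they imply the 2-path cuts.

A positive path uses only customer arcs of the support, so it is not closed. It does not have $i$ as an internal vertex, since $z_i\ge2$. Hence it either avoids the large customers, or its customers lie in some set $\{i,o_j\}$. In both cases their total demand is at most $Q$. So all infeasible-path constraints hold, which proves (c).

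*Centers other than $i$.* Consider a positive in-leg and a positive out-leg at another center. Their concatenation is elementary, since the support is acyclic. It does not have $i$ as an internal vertex, so by the same argument its customers have total demand at most $Q$. The two legs are therefore compatible.

*Positive legs at $i$.* The positive out-legs are $(i,o_j)$, with $q=1$, and $(i,o_j,n+1)$, with $q=Q-6$. All have value 1. By (4), the positive in-legs are the following and their ancestors:

- the *element legs* $(0,u^J_j,y_{h_j},i)$, of value $\frac15$;
- the *triple legs* $(0,u^J_1,u^J_2,u^J_3,i)$, of value $\frac25$.

Element legs and triple legs have $q=6$, and their proper ancestors have $q\le5$. Consequently, two positive legs conflict exactly when one is an element or triple leg and the other is some $(i,o_j,n+1)$.

*An exact cover gives a violated constraint.* Take the $3k$ element legs of the triples in the cover, the triple legs of the other $2k$ triples, and all $5k$ legs $(i,o_j,n+1)$. They form a stretched star with $p=5k$ and $n_M=0$. The left-hand side of (3) is

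$$\frac{3k}5+\frac{4k}5+5k=z_i+\frac15.$$

*A violated constraint gives an exact cover.* Apply Proposition 3.4 and delete the nonpositive legs. This leaves a violated constraint (5) whose legs are positive and satisfy (i) and (iii). By Lemma 3.2(a) and (iii), neither of its two sums alone exceeds the right-hand side. So $I$ and $O$ are both nonempty. It follows that the center is $i$ and that $I$ consists of element and triple legs. The sum over $O$ is at most $5k$, and hence

$$\sum_{P\in I}\operatorname{val}(P)>\frac{7k-1}5.$$

Call a triple *complete* if all three of its element legs are in $I$. By (i), a complete triple contributes $\frac35$ to this sum, and any other triple contributes at most $\frac25$. With $\nu$ complete triples the sum is at most $(6k+\nu)/5$, so $\nu\ge k$. By (i) again, complete triples are pairwise disjoint. They form an exact cover. □

The construction also shows that the new class is strictly stronger. If there is no exact cover, the point satisfies every inequality of Section 2. Yet the path-conflict constraint with all element legs, all triple legs, and all legs $(i,o_j,n+1)$ has left-hand side $8k$. It is violated by $(8k+1)/5$.

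## 4. Constraints with Short Certificates

In Example 3.5, the stronger inequality

$$x_{13}+x_{23}+x_{34}+x_{45}\le z_3+z_4\tag{7}$$

is also valid, as Proposition 4.5 will show. It treats the two in-legs as one branching leg. We now give a method that allows branching at any number of customers and does not search over the possible shapes.

Throughout this section, $Q$ and the demands are scaled to integers, with $\alpha$ left unchanged. No scaling is needed if $\alpha=1$.

### 4.1. A Family of Path-Based Relaxations

A *pseudo-route* is a walk $(0,v_1,\dots,v_\ell,n+1)$ with $1\le\ell\le n$ in which customers may repeat. Each customer visit is marked *sole* or *shared*. Let $\delta_j=d_{v_j}$ if the $j$th visit is sole, and $\delta_j=\alpha$ otherwise.

A *memory* $M$ is a finite set of items of two kinds:

- *forbidden paths*: paths of customers that repeat a customer or are time-window infeasible;
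- *load levels*: pairs $(v,\theta)$ with $v\in N$ and $\theta\in\{1,\dots,Q\}$.

In addition, 0 is always a level of every customer. The *rounded loads* of a pseudo-route are defined by $L_0=0$ and

$$L_j=\text{the largest level of }v_j\text{ that does not exceed }L_{j-1}+\delta_j.$$

The memory *rejects* the pseudo-route if it contains a forbidden path of $M$ or if $L_{j-1}+\delta_j>Q$ for some $j$. Otherwise it *accepts* it. By induction on $j$, additional levels can only increase the rounded loads. Enlarging a memory therefore preserves all rejections.

Given weights $\lambda\ge0$ on pseudo-routes, let $f_v$ be the weighted number of sole visits to $v$. For a customer arc $a$ incident with $v$, let $g_v^a$ be the weighted number of shared visits to $v$ that use $a$.

**Definition 4.1.** The polyhedron $\mathcal R(M)$ consists of the flow points for which there are weights $\lambda\ge0$ on the accepted pseudo-routes with the following properties. For every arc $a\ne(0,n+1)$, the weighted number of traversals is $x_a$, and

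$$f_v+g_v^a\le1,\qquad g_v^a\le z_v-1\qquad(v\in N,\ a\in A(N)\text{ incident with }v).\tag{8}$$

A *certificate* for an inequality is a memory $M$ such that the inequality holds on $\mathcal R(M)$. We write $\mathcal C_s=\bigcap_{|M|\le s}\mathcal R(M)$.

Every feasible solution with Properties 1–3 lies in $\mathcal R(M)$. To see this, mark a visit to $v$ as sole exactly when $z_v=1$. Rounded loads never exceed the quantities actually delivered, so all routes are accepted. If $z_v=1$, then $f_v=1$ and $g^a_v=0$. Otherwise $f_v=0$ and $g_v^a\le1\le z_v-1$. Thus an inequality with a certificate is valid.

**Lemma 4.2.** *Let $P$ be a path of customers and $Y$ a set of its vertices. Suppose that $P$ repeats a customer, or is time-window infeasible, or that $d(Y)$ plus $\alpha$ for each other vertex of $P$ exceeds $Q$. Then some memory of size at most $n$ rejects every pseudo-route that contains $P$ with the visits to $Y$ marked sole.*

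*Proof.* In the first two cases, take $\{P\}$. Otherwise $P=(v_1,\dots,v_\ell)$ is elementary. Let $\pi_j$ be the sum over its first $j$ vertices, counting $d_v$ for $v\in Y$ and $\alpha$ for the others. Take the levels $(v_j,\pi_j)$ with $1\le\pi_j\le Q$. Along any such occurrence of $P$, induction shows that the rounded load at $v_j$ is at least $\pi_j$ as long as $\pi_j\le Q$. The first $j$ with $\pi_j>Q$ causes a rejection. □

### 4.2. Refinement Algorithm

Let $\Pi$ be a polytope in $(x,z)$-space given by an explicit list of linear constraints, possibly with auxiliary variables. Define

$$\varphi(M)=\min\{c^\top x:(x,z)\in\Pi\cap\mathcal R(M)\},$$

with $\min\varnothing=\infty$. If $\Pi$ contains an optimal solution with Properties 1–3, then $\varphi(M)$ is a lower bound for the SDVRPTW.

**Theorem 4.3.** *For $s\ge1$, each of the following can be done in time polynomial in $s$ and the input size.*

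*(a) Compute a memory $M$ and its bound $\varphi(M)$ such that $\varphi(M)\ge\min\{c^\top x:(x,z)\in\Pi\cap\mathcal C_s\}$.*

*(b) Given a flow point, either find a valid inequality that it violates, or conclude that it satisfies every inequality with a certificate of size at most $s$.*

*Proof.* *Solving one relaxation.* Read a pseudo-route visit by visit, and keep as state:

- the number of visits so far;
- the last customer, its mark, and its rounded load;
- the longest final segment that is an initial segment of a forbidden path of $M$.

The last component is the usual device for forbidden paths (Aho and Corasick, 1975; Villeneuve and Desaulniers, 2005). The state and the next marked visit determine the next state and whether a rejection occurs. The accepted pseudo-routes are thus the source–sink paths of an acyclic network of size polynomial in $n$ and $|M|$. The traversal counts, $f$, and $g$ are linear in the arc flows of this network. So $\varphi(M)$ is the value of a linear program of polynomial size.

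Decompose an optimal flow into pseudo-routes. The traversal counts, $f$, and $g$ depend only on how often each ordered pair of marked customers or depots occurs consecutively. There are at most $(2n+1)^2$ such pairs. By Carathéodory's theorem, applied through Gaussian elimination, we obtain an optimal $\lambda$ supported on at most $(2n+1)^2$ pseudo-routes.

*Refinement.* The levels of a customer divide $[0,Q+1)$ into intervals $[\theta,\theta')$. Start with $M=\varnothing$. In each round, stop if $\varphi(M)=\infty$. Otherwise compute $\lambda$ as above, and enlarge $M$ using every pseudo-route in its support:

1. Add all its customer subpaths that repeat a customer or are time-window infeasible.
2. For each visit $j$, take the interval $[\theta,\theta')$ of $v_j$ with $\theta=L_j$, as it was at the start of the round. If $\theta'-\theta\ge2$, add the level $\lfloor(\theta+\theta')/2\rfloor$ to $v_j$.

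A round adds $O(n^4)$ items and does not decrease $\varphi(M)$.

*Progress.* Let $M^*$ be any memory. We claim that $\varphi(M)<\varphi(M^*)$ holds at the start of at most $|M^*|\lceil\log_2(Q+1)\rceil$ rounds. In such a round, $M^*$ rejects some pseudo-route in the support of $\lambda$, since otherwise the current optimum would lie in $\mathcal R(M^*)$.

Suppose this pseudo-route contains a forbidden path of $M^*$. That path is not yet in $M$, and it is added now. This happens at most once for each forbidden path of $M^*$.

Otherwise the rejection is caused by the rounded loads $L^*_j$ under $M^*$. Since $M$ accepts the pseudo-route, there is a first $j$ with $L_j<L_j^*$. For the interval $[\theta,\theta')$ of this visit,

$$\theta=L_j<L_j^*\le L^*_{j-1}+\delta_j\le L_{j-1}+\delta_j<\theta'.$$

So the level $(v_j,L_j^*)$ of $M^*$ lies strictly inside an interval that is now halved. This happens at most $\lceil\log_2(Q+1)\rceil$ times for each level of $M^*$. The claim follows.

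*Part (a).* Let $\varphi^*$ be the minimum over $\Pi\cap\mathcal C_s$, and let $\Delta=|A|+n+1$. Consider the convex sets

$$\{(x,z)\in\Pi\cap\mathcal R(M'):c^\top x<\varphi^*\},\qquad|M'|\le s.$$

Only finitely many of them are distinct, and their intersection is empty. By Helly's theorem, at most $\Delta$ of them already have empty intersection. The union $M^*$ of their memories satisfies $|M^*|\le\Delta s$ and $\varphi(M^*)\ge\varphi^*$. Hence $\varphi(M)\ge\varphi^*$ after $\Delta s\lceil\log_2(Q+1)\rceil$ rounds. Throughout these rounds, $M$ has polynomial size.

*Part (b).* Apply (a) with $\Pi$ equal to the given point. If $\varphi(M)$ is finite, the point lies in $\mathcal C_s$. Otherwise it lies outside $\mathcal R(M)$. Farkas' lemma, applied to the network formulation, then gives a violated inequality that holds on $\mathcal R(M)$ and is therefore valid. □

The inequality returned in (b) need not itself have a certificate of size $s$.

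### 4.3. Inequalities Covered

**Proposition 4.4.** *Constraint (5) has a certificate of size at most $n|I||O|$. Every path-matching constraint has a certificate of size at most $n^3$.*

*Proof.* For each $P\in I$ and $R\in O$, apply Lemma 4.2 to the customer sequence of their concatenation, with $Y=V^{int}(P)\cup V^{int}(R)$. Let $M$ be the union of these memories, and take a point of $\mathcal R(M)$ with weights $\lambda$.

Say that a leg *occurs* at a visit to $i$ if its customers appear consecutively there, with all its internal vertices marked sole. Two in-legs occurring at the same visit are comparable in the forest, and so are two out-legs. By the choice of $M$, a leg of $I$ and a leg of $O$ never occur at the same visit. The total weight of occurrences of legs in $I\cup O$ is thus at most $z_i$.

It remains to show that each leg occurs with weight at least its value. For a root $(v,i)$, this weight is $x_{vi}$. Passing from $(v,\dots,i)$, with first arc $b$, to $(0,v,\dots,i)$ discards occurrences of weight at most $g^b_v\le z_v-1$. Passing on to $(u,v,\dots,i)$ discards only sole visits to $v$ that are not entered by $a=(u,v)$. Their weight is at most

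$$f_v-(x_a-g_v^a)\le1-x_a.$$

The bound follows from (4) by induction, and out-legs are symmetric. The second statement follows from Proposition 3.4 and $p\le n$. □

We now replace the star by a forest. Let $W\subseteq N$ and $F\subseteq A(N)$. Assume that the arcs of $F$ with both ends in $W$ form a forest when directions are ignored, where two opposite arcs count as a cycle.

A customer of $W$ is *simple* if exactly one arc of $F$ enters it and exactly one leaves it. A *crossing* is a path with at least one arc, all in $F$, whose internal vertices are in $W$ and whose ends are not. A crossing is *blocked* if it satisfies the hypothesis of Lemma 4.2, with $Y$ the set of its simple internal vertices.

**Proposition 4.5.** *If $C\subseteq F$ contains an arc of every crossing that is not blocked, then*

$$x(F)-z(W)\le|C|\tag{9}$$

*is valid and has a certificate of size at most $n^5$.*

*Proof.* A crossing is determined by its first and last arcs, so there are at most $n^4$ crossings. Let $M$ be the union of the memories that Lemma 4.2 gives for the blocked ones. Take a point of $\mathcal R(M)$ with weights $\lambda$.

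Let $v$ be simple, with arcs $a,b\in F$. Let $\rho_v$ and $\sigma_v$ be the weights of the sole and of the shared visits to $v$ that use both arcs. Let $\eta_v$ be the weight of the visits that use neither. Counting all visits gives

$$z_v=x_a+x_b-\rho_v-\sigma_v+\eta_v.$$

Counting the sole visits and using (8) gives

$$\rho_v\ge(x_a-g_v^a)+(x_b-g_v^b)-f_v\ge x_a+x_b-z_v.$$

Together these imply $\eta_v\ge\sigma_v$.

View each pseudo-route as an alternating sequence of arcs and visits, and consider its maximal runs of arcs in $F$ and visits to $W$. A run that begins and ends with an arc is a traversal of a crossing, and it contributes $+1$ to $x(F)-z(W)$. Every other run contributes at most 0. A visit counted by $\eta_v$ is a run of its own and contributes $-1$. If $\kappa$ is the total weight of traversals of crossings, then

$$x(F)-z(W)\le\kappa-\sum_{v\text{ simple}}\eta_v.$$

Runs are disjoint, so traversals of crossings that are not blocked have weight at most $x(C)\le|C|$. By the choice of $M$, each traversal of a blocked crossing has a shared visit at a simple internal vertex. Hence $\kappa\le|C|+\sum_v\sigma_v$, and (9) follows. □

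For a stretched star whose paths contain no depot and meet only at $i$, (9) gives the path-matching constraint: take $W$ to be $i$ and the internal vertices, and obtain $C$ from a minimum vertex cover. The choice $W=\{3,4\}$ and $C=\varnothing$ gives (7). If $z\equiv1$, $C=\varnothing$, and $W$ spans a path, (9) has the form of the fork constraints of Ropke *et al.* (2007).

**Corollary 4.6.** *Given a flow point, one can in polynomial time either cut it off by a valid inequality, or conclude that it satisfies all path-matching constraints and all constraints (9).*

*Proof.* Apply Theorem 4.3(b) with $s=n^5$. □

## 5. Conclusions

Finding a violated path-matching constraint is strongly NP-hard, and the hardness in our reduction comes from requiring the paths of a star to be disjoint. Validity does not need this requirement. Once it is replaced by an antichain condition, the constraints become stronger and their separation reduces to minimum cuts. More generally, all inequalities with certificates of a fixed polynomial size can be enforced together in polynomial time. They include constraints that link the routes of many split customers.

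These are complexity results, and we report no computational experiments. The polynomial bound in Section 4 has high degree, and no claim is made about separating the rounded capacity cuts. The minimum cut routine of Section 3.3 needs only the support of the current solution and returns inequalities in the original variables. Its effect on an existing branch-and-cut algorithm remains to be tested.
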